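# Sharp rates for multiple Fisher tests with a given number of models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baraud, Huet and Laurent test whether the mean of an $n$-dimensional Gaussian vector with unknown variance vanishes by running Fisher tests on a collection of linear spaces. We determine, up to constant factors, the best separation rate achievable with $M\ge 2n$ such tests. The alternatives are $l_p$-bodies with polynomial weights and $p<2$, and vectors with at most $n^\nu$ nonzero coordinates, $1/2\le\nu<1$. The spaces and levels are arbitrary, subject to a condition on the residual degrees of freedom that is weaker than the one used by these authors. At low smoothness their rate, whose optimality they left open, misses the minimax rate by a power of $n$. Yet no collection improves it, even in its logarithmic factor, unless $\log M$ is a power of $n$. A Bonferroni combination of Fisher tests does attain the minimax rate, and we find the order of $\log M$ that this requires.

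*Key words and phrases.* Fisher test, model selection, minimax hypothesis testing, unknown variance, lower bound.

## 1. Introduction

Suppose that one observes
$$Y=f+\sigma\varepsilon, \tag{1}$$
where $\varepsilon$ is standard Gaussian in $\mathbb R^n$ and both $f\in\mathbb R^n$ and $\sigma>0$ are unknown. The null hypothesis is $f=0$. The procedure of Baraud, Huet and Laurent (2003), hereafter BHL, attaches a Fisher test to each space of a finite collection and rejects as soon as one of these tests rejects. Its appeal is that spaces of any kind can be added to the collection. We ask how much can be gained in this way: what is the best separation rate that $M$ spaces can provide?

BHL analyze a collection of about $n$ spaces over $l_p$-bodies. For $p<2$ their result leaves two gaps. At high smoothness, their rate exceeds the known-variance rate by a power of $\log n$. At low smoothness, it exceeds it by a power of $n$, and they leave open whether this is the price of not knowing $\sigma$. Each gap could be due to the collection, to the use of Fisher tests, or to the problem itself. We separate these causes by computing the optimal rate for every $M\ge 2n$, under the mild Condition (H) of Section 2.

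For example, take $p=3/2$, smoothness $s=1/12$ and $\sigma$ of order $n^{-1/2}$. The squared rate of BHL is $n^{-3/8}(\log n)^{1/4}$. No collection of $\exp(n^{0.37})$ spaces satisfying (H) does better, however it is calibrated. The minimax squared rate is $n^{-2/5}$, and such collections can reach it if and only if $\log M$ is at least of order $\sqrt n$.

With known variance, minimax rates over $l_p$-bodies and Besov bodies are due to Ingster and Suslina (1998), Lepski and Spokoiny (1999) and Baraud (2002), and adaptive rates to Spokoiny (1996). Our three-point priors come from this literature. With unknown variance, the closest work is that of Carpentier and Verzelen (2019). They show that the minimax squared rate for vectors with $q$ nonzero coordinates is $\sigma^2\sqrt{q\sqrt n}$ when $\sqrt n<q\le cn$. We borrow from them the principle that the second moment of the signal can be hidden in the noise, so that higher moments govern detection. Particular multiple tests are known to be suboptimal; see Donoho and Jin (2004) for the maximum test. We know of no earlier bound that covers arbitrary collections of a given size and is sharp in that size.

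Our lower bound rests on a stability inequality for the level of a multiple Fisher test under non-Gaussian errors. Its geometric step adapts to the sphere the argument of Nazarov (2003) for polytopes. Gaussian anti-concentration for maxima of norms is studied by Zhilova (2015) and Chernozhukov and Koike (2026), Gaussian approximation for maxima of quadratic forms by Koike (2019), and the robustness of a single Fisher test by Xia et al. (2026). Here we need self-normalized statistics of arbitrary ranks, and an error linear in $\log M$.

Our upper bound uses randomly drawn lines. It is inspired by the random disjunctive normal forms of Talagrand (1996), which O'Donnell and Wimmer (2007) used to approximate the majority function with $2^{O(\sqrt n)}$ terms; see also Amano (2009). The device of a threshold proportional to the index of the test comes from the Poisson functional representation of Li and El Gamal (2018).

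Section 2 describes the procedures and states the stability inequality. The two main theorems are in Section 3, and the rates are in Section 4. The proofs occupy Sections 5–8.

We end with some notation. The Euclidean norm is $\|\cdot\|$, and $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function. We put $\theta=f/\sigma$ and write $\mathbb P_\theta$ for the law of $Y$. The letters $c,C$ denote positive constants that may change from line to line. Let
$$\psi(x)=\cosh x-1-\frac{x^2}2=\frac{x^4}6\int_0^1(1-z)^3\cosh(zx)\,dz .$$
For $x\ge0$ and $\lambda\ge1$,
$$\frac{x^4}{24}\le\psi(x)\le\frac{e^x}2,\qquad \lambda^4\psi(x)\le\psi(\lambda x)\le\lambda^4e^{(\lambda-1)x}\psi(x). \tag{2}$$
For $1\le L\le\sqrt k$ we set
$$t(k,L)=\sqrt{\log(ek/L^2)}\ge1 .$$
Thus $\sqrt k/L=e^{(t^2-1)/2}$ when $t=t(k,L)$.

## 2. The testing procedures

### 2.1. Description

We identify a test with its rejection region $A\subset\mathbb R^n$. It has level $\alpha$ if $\mathbb P(\sigma\varepsilon\in A)\le\alpha$ for every $\sigma>0$.

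Let $\{S_m,\ m\in\mathcal M\}$ be a finite collection of linear spaces, with dimensions $1\le D_m\le n-1$ and orthogonal projectors $\Pi_m$. Put $N_m=n-D_m$, and let $\alpha_m\in\,]0,1[$. The associated *multiple Fisher test* is
$$A=\bigcup_{m\in\mathcal M}\Big\{y:\ N_m\|\Pi_my\|^2>D_m\bar F^{-1}_{D_m,N_m}(\alpha_m)\,\|y-\Pi_my\|^2\Big\},$$
where $\bar F^{-1}_{D,N}(a)$ is the upper $a$-quantile of the Fisher distribution. Any choice of the $\alpha_m$ that gives $A$ level $\alpha$ is allowed. This includes the exact calibration P1 and the Bonferroni calibration P2 of BHL. We assume only the following.

**(H)** For all $m\in\mathcal M$, $\ N_m\ge\min\{\log(1/\alpha_m),\sqrt n\}$.

This follows from the requirement $\alpha_m\ge\exp(-N_m/10)$ in Condition $(\mathrm H_{\mathcal M})$ of BHL. It also holds, whatever the levels, if all $D_m\le n-\sqrt n$. We do not know whether it can be removed.

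### 2.2. Behavior under non-Gaussian errors

**Proposition 1.** *Let $n\ge4$, $1\le L\le\sqrt n$ and $0<\delta\le1$. Let $A$ be a multiple Fisher test of level $\alpha$ satisfying* (H), *with $|\mathcal M|\le e^L$. Let $(X_i,Z_i)$, $1\le i\le n$, be independent pairs such that*
$$Z_i\sim\mathcal N(0,1),\qquad \mathbb EX_i=0,\qquad \mathbb EX_i^2=1,\qquad |X_i-Z_i|\le\delta(1+|Z_i|).$$
*Then, for a universal constant $C$,*
$$\mathbb P(X\in A)\le e^{C\delta L}(\alpha+e^{-L})+Ce^{-L}.$$

A general test may notice such a perturbation once $\delta$ is of order $1/\sqrt n$. A multiple Fisher test needs $\delta$ of order $1/L$.

## 3. The power of the tests

The first theorem exhibits alternatives that escape every collection of a given size.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $n\ge4$, $k\le n$, $1\le L\le\sqrt k$ and $t=t(k,L)$. Let $0<\eta\le1$ and $0<b\le t$ satisfy*
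$$\eta\,\psi(bt)\le t^2/L, \tag{3}$$
*and, if $k<n$, also $\eta b^2\le1/\sqrt k$. For $0<\xi\le c$, let $\pi$ be the law under which $\theta_1,\dots,\theta_k$ are independent, equal to $\pm\xi b$ with probability $\eta/2$ each and to $0$ otherwise, while $\theta_i=0$ for $i>k$. Then*
$$\int\mathbb P_\theta(Y\in A)\,d\pi(\theta)\le\alpha+C\xi^2+C/n$$
*in each of the following cases:*

(i) *$L\ge\log n$, and $A$ is a multiple Fisher test of level $\alpha$ satisfying* (H) *with $|\mathcal M|\le e^L$;*

(ii) *$L=\sqrt k$, and $A$ is any test of level $\alpha$.*

The second theorem is a converse.

**Theorem 2.** *Let $\kappa,\beta\in\,]0,1[$ and $c_1=\kappa^{3/2}/12$. There are $C_1$ and $n_0$, depending only on $\kappa$ and $\beta$, with the following property. Let $n\ge n_0$, $k\le n$, $n^\kappa\le L\le\sqrt k$, $n^{-2}\le\alpha<1$ and $t=t(k,L)$. There is a multiple Fisher test made of at most $e^{L/2}$ one-dimensional spaces, with $\sum_m\alpha_m\le\alpha$, whose power is at least $1-\beta$ at every $\theta$ such that*
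$$\|\theta\|^2\le kn^{-\kappa},\qquad \max_i\theta_i^2\le\kappa^{-1}\log n \tag{4}$$
*and, with $v=\|\theta\|^2/n$,*
$$\frac1k\sum_{i=1}^k\psi(c_1t\theta_i)\ge C_1t^2\Big[\frac{\log(e/\alpha)}L+t^2v^2+v\mathbb 1_{k<n}\Big]. \tag{5}$$

**Comments.** Take $k=n$, fix $\alpha$, and consider a vector satisfying (4) in which a small proportion $\eta$ of the coordinates have modulus $b$ and the others vanish. The term in $v^2$ can then be absorbed in the left side of (5). Up to constants, (5) becomes the reverse of (3). When $bt\le1$, the boundary is $\eta b^4\asymp1/(Lt^2)$. Thus $e^L$ Fisher tests resolve a fourth cumulant of order $1/(Lt^2)$, which reaches the statistical limit $1/\sqrt n$ at $L\asymp\sqrt n$.

Theorem 2 is an existence statement, and its collection is too large to be of practical use. Its role is to show that Theorem 1 is sharp.

## 4. Rates of testing

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Given a set $\mathcal F$ of alternatives and a value of $\sigma$, the squared separation rate of a test is
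$$\rho^2(A)=\sup\{\|f\|^2:\ f\in\mathcal F,\ \mathbb P_{f/\sigma}(Y\in A)<1-\beta\}.$$
Let $\rho_n^2(M)$ be its infimum over the multiple Fisher tests of level $\alpha$ that satisfy (H) and have $|\mathcal M|\le M$. Let $\rho_{n,*}^2$ be its infimum over all tests of level $\alpha$. Recall that the level must hold for every value of the variance.

### 4.1. The truncated Gaussian sequence model

As in Section 4.2 of BHL, take $\sigma=\tau/\sqrt n$ and
$$\mathcal F=\mathcal E_{p,s}(R)=\Big\{f\in\mathbb R^n:\ \sum_{i=1}^n i^{ps}|f_i|^p\le R^p\Big\}.$$
Put $\gamma=1+ps-p/2$.

**Corollary 1.** *Fix $0<p<2$ and $s,R,\tau>0$. The following relations hold for $n$ large enough, uniformly in $M\ge2n$, with constants depending only on $p,s,R,\tau,\alpha,\beta$.*

(i) *If $\gamma\le1/2$, put $L=\min\{\log M,\sqrt n\}$ and $t=t(n,L)$. Then*
$$\rho_n^2(M)\asymp n^{-2\gamma/p}+n^{-\gamma}\left[\frac1t\log\left(1+\Big(\frac{t^{2-p}n^\gamma}{L}\Big)^{1/(4-p)}\right)\right]^{2-p}.$$

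(ii) *If $\gamma>1/2$, put $K_n=n^{p/(2+4ps)}$. Then*
$$\rho_n^2(M)\asymp\frac{K_n}n\left[\log\Big(e+\frac{K_n}{\log M}\Big)\right]^{(2-p)/(2+4ps)}.$$

*In both cases $\rho_{n,*}\asymp\rho_n(e^{\sqrt n})$. The upper bounds are attained by Bonferroni procedures that do not depend on $R$ or $\tau$.*

**Comments.** The two ends of the curve are shown below. The last column gives the order of $\log M$ that is necessary and sufficient for $\rho_n(M)\asymp\rho_{n,*}$.

| Regime | $\rho_n^2(2n)$ | $\rho_{n,*}^2$ | $\log M$ |
|---|---|---|---|
| $\gamma>1/2$ | $n^{-1}K_n(\log n)^{(2-p)/(2+4ps)}$ | $n^{-1}K_n$ | $K_n$ |
| $p/8\le\gamma\le1/2$ | $n^{-\gamma}(\log n)^{1-p/2}$ | $n^{-(4\gamma+2-p)/(8-2p)}$ | $\sqrt n$ |
| $\gamma<p/8$ | $n^{-\gamma}(\log n)^{1-p/2}$ | $n^{-2\gamma/p}$ | $n^{4\gamma/p}/\log n$ |

The case $\gamma<1/2$ is the case $s<1/2-1/(2p)$ left open by BHL. Their squared rate there is $n^{-\gamma}(\log n)^{1-p/2}$, which exceeds the minimax rate by a power of $n$. Nevertheless, for every fixed $\epsilon>0$, it is the exact order of $\rho_n^2(M)$ whenever $\log(2n)\le\log M\le n^{\gamma-\epsilon}$.

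For $\gamma>1/2$, the rate of BHL is optimal up to a power of $\log\log n$ among collections with $\log M\le K_n^{1-\epsilon}$. Their test adapts to $(p,s)$, which ours is not required to do. This comparison reads their Corollary 2(ii) with $l_n=\log^2(n)/\log\log(n)$, which is what the choice of $k^\star$ in their Section 8.4 gives. With $\log(n)$ in place of $\log^2(n)$, as stated there, the bound would contradict (ii).

The proof of the lower bound $\rho_{n,*}^2\ge cn^{-2\gamma/p}$ does not use $p<2$. It therefore also shows that the rate in Corollary 2(i) of BHL is minimax when $p\ge2$ and $0<s-1/2+1/p<1/4$.

### 4.2. Sparse vectors

Now take $\sigma=1$ under the alternative, and let $\mathcal F$ be the set of vectors with at most $q=\lceil n^\nu\rceil$ nonzero coordinates.

**Corollary 2.** *Fix $1/2\le\nu<1$. Put $L=\min\{\log M,\sqrt n\}$ and $t=t(n,L)$. For $n$ large enough, uniformly in $M\ge2n$, with constants depending only on $\nu,\alpha,\beta$,*
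$$\rho_n^2(M)\asymp\frac q{t^2}\log^2\left(1+\Big(\frac{nt^2}{qL}\Big)^{1/4}\right).$$

**Comments.** For $\log M\le n^{1-\nu-\epsilon}$ this is $q\log n$, which the $n$ coordinatewise Student tests already achieve. The minimax rate $\sqrt{q\sqrt n}$ of Carpentier and Verzelen (2019) is reached if and only if $\log M$ is at least of order $\sqrt n$.

## 5. Proof of Theorem 1

Constants in this section are universal. By rescaling we may take $\sigma=1$. Put $a=\xi b$ and $v=\eta a^2$. By (2) and (3), $\eta b^4\le24$, so that $v\le5\xi^2\le1$.

Let $Y=\theta+\varepsilon$ with $\theta\sim\pi$. Set $X'=Y$ if $k<n$, and $X'=Y/\sqrt{1+v}$ if $k=n$. We split the departure of $X'$ from Gaussianity into a part that is small in total variation and a part covered by Proposition 1.

*Step 1. The common density of $X'_1,\dots,X'_k$ can be written $\varphi(1+h_0+h)$, where $\int h_0^2\varphi\le\xi^4/k$, the function $h$ is even, and*
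$$\int h\varphi=\int y^2h(y)\varphi(y)\,dy=0,\qquad |h(y)|\le C\eta\,\psi\big(2a(1+|y|)\big). \tag{6}$$

The density of $Y_1$ relative to $\varphi$ is
$$1+\eta\big(e^{-a^2/2}\cosh(ax)-1\big)=1+\frac v2(x^2-1)+\eta Q(x),$$
where
$$|Q(x)|\le\frac{a^4}8+\frac{a^4x^2}4+\psi(ax)\le C\psi\big(a(1+|x|)\big).$$
If $k<n$, take $h_0(x)=v(x^2-1)/2$ and $h=\eta Q$. Then $\int h_0^2\varphi=v^2/2\le\xi^4/k$. The moment conditions follow from $\mathbb EY_1^2=1+v$.

If $k=n$, take $h_0=0$. The moment conditions hold because $X_1'$ has variance one. The density of $\mathcal N(0,1+z)$ relative to $\varphi$ is
$$g_z(x)=(1+z)^{-1/2}\exp\{zx^2/(2+2z)\}.$$
For $0\le z\le v$ we have $|\partial_z^2g_z(x)|\le C(1+x^4)g_v(x)$. Hence
$$\Big|g_v(x)-1-\frac v2(x^2-1)\Big|\le Cv^2(1+x^4)g_v(x).$$
Since $g_v\ge1/\sqrt2$ and $v^2\le\eta a^4$, the density of $Y_1$ relative to $\mathcal N(0,1+v)$ differs from $1$ by at most $C\eta\psi(a(1+|x|))$. Substituting $x=y\sqrt{1+v}$ gives (6).

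*Step 2. Truncation.* Put $T=3t$. By (2) and (3), $\eta\psi(4aT)\le(12\xi)^4t^2/L$. For $|y|\le T$, (2) and (6) give
$$|h(y)|\le C\eta\psi(4aT)\Big(\frac{1+|y|}{2T}\Big)^2\le\frac{C\xi^4}L(1+y^2).$$
For $|y|>T$ they give $|h(y)|\le C\eta\psi(4aT)(|y|/T)^4e^{4a|y|}$. In this range $8a|y|\le y^2/4$ if $c$ is small. Thus
$$\int_{|y|>T}h^2\varphi\le\frac{C\xi^8t^4}{L^2}e^{-9t^2/4}\le\frac{C\xi^8}k. \tag{7}$$

Define
$$h_1(y)=h(y)\mathbb 1_{|y|\le T}+(z_0+z_2y^2)\mathbb 1_{|y|\le1},$$
with $z_0,z_2$ chosen so that $\int h_1\varphi=\int y^2h_1\varphi=0$. This linear system has a fixed invertible matrix. By (6), (7) and the Cauchy–Schwarz inequality, $|z_0|+|z_2|\le C\xi^4/\sqrt k$. As $L\le\sqrt k$, it follows that
$$|h_1(y)|\le\delta_0(1+y^2)\mathbb 1_{|y|\le T},\qquad\delta_0=C\xi^4/L. \tag{8}$$
In both cases of the theorem $t^2\le2L$, so $\delta_0T^2\le C\xi^4$. In particular $|h_1|\le1/2$ if $c$ is small.

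Let $X$ have independent coordinates, with density $\varphi(1+h_1)$ for $i\le k$ and $\varphi$ for $i>k$. The chi-square divergence of the law of $X_1'$ from that of $X_1$ is at most
$$2\int(h_0+h-h_1)^2\varphi\le C\xi^4/k.$$
Hence the laws of $X'$ and $X$ are within $C\xi^2$ in total variation.

In case (ii), (8) gives $\int h_1^2\varphi\le C\xi^8/k$. The law of $Y$ is then within $C\xi^2$ of $\mathcal N(0,I)$ or of $\mathcal N(0,(1+v)I)$. Both belong to the null hypothesis, which proves this case.

*Step 3. Coupling.* Let $F$ be the distribution function of $X_1$. Put $Z_i=\Phi^{-1}(F(X_i))$ for $i\le k$, and $Z_i=X_i$ otherwise. We have $F=\Phi$ outside $[-T,T]$, and
$$|F(y)-\Phi(y)|\le\delta_0\int_{|y|}^\infty(1+z^2)\varphi(z)\,dz\le3\delta_0(1+|y|)\varphi(y).$$
Let $|y|\le T$ and $w=6\delta_0(1+|y|)$. Since $\delta_0T^2$ is small, $\varphi\ge\varphi(y)/2$ on $[y-w,y+w]$. Hence $\Phi(y-w)\le F(y)\le\Phi(y+w)$.

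It follows that $|X_i-Z_i|\le6\delta_0(1+|X_i|)$, and therefore $|X_i-Z_i|\le12\delta_0(1+|Z_i|)$. The $X_i$ are centered with variance one. In case (i), Proposition 1 gives
$$\mathbb P(X\in A)\le e^{C\xi^4}(\alpha+1/n)+C/n.$$
Since $A$ is a cone, $\mathbb P(Y\in A)=\mathbb P(X'\in A)\le\mathbb P(X\in A)+C\xi^2$. ∎

## 6. Proof of Theorem 2

Take $\sigma=1$, and let $\Theta$ be the set defined by (4) and (5), which we may assume nonempty. The constants $c,C$ depend on $\kappa,\beta$ but not on $C_1$. Limits are taken as $n\to\infty$ and are uniform in $k,L,\alpha$ and $\theta\in\Theta$. Put
$$\lambda=2c_1t,\qquad J=L/4,\qquad w=\frac{2J}{k\lambda^2}.$$
Then $\lambda\le t$, $w\le Cn^{-\kappa}$, $kw\to\infty$ and $kw^2\le Ce^{-t^2}$.

Since $t^2\le2\log n$, (4) gives $e^{2\lambda|\theta_i|}\le n^{\kappa/2}$. Using $\cosh z-1\le z^2e^{|z|}/2$, and then the Cauchy–Schwarz inequality, we get
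$$\frac1k\sum_{i\le k}\cosh(2\lambda\theta_i)\to1,\qquad\frac1k\sum_{i\le k}|\theta_i|\cosh(\lambda\theta_i)\to0. \tag{9}$$

*Step 1. The collection and its level.* Let $u\in\mathbb R^n$ have its first $k$ coordinates independent, equal to $\pm1$ with probability $w/2$ each and to $0$ otherwise. Its other coordinates are zero. Write
$$\mathcal L_u(y)=\exp\big(\lambda\langle u,y\rangle-\lambda^2\|u\|^2/2\big).$$
Let $\mathcal M$ be the set of integers in $]e^{J/2},e^{2J}]$, and let $u^{(m)}$, $m\in\mathcal M$, be independent copies of $u$. The $m$th test rejects when
$$\max_\pm\ \mathcal L_{u^{(m)}}\big(\pm\sqrt n\,Y/\|Y\|\big)>8m/\alpha .$$
Given $u^{(m)}$, this is the Fisher test for the line $\mathbb Ru^{(m)}$ at some level $\alpha_m$. Tests with $\alpha_m=0$ never reject and are discarded at the end.

Since $\|\varepsilon\|$ and $\varepsilon/\|\varepsilon\|$ are independent, Jensen's inequality shows that the even moments of $\langle u,\sqrt n\varepsilon/\|\varepsilon\|\rangle$ given $u$ are at most those of $\langle u,\varepsilon\rangle$. The odd moments vanish. Therefore $\mathbb E\mathcal L_u(\sqrt n\varepsilon/\|\varepsilon\|)\le1$, and
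$$\mathbb E\sum_m\alpha_m\le2\,\mathbb E\,\#\big\{m\ge1:\ m<\alpha\mathcal L_u(\sqrt n\varepsilon/\|\varepsilon\|)/8\big\}\le\alpha/4.$$
Thus $\sum_m\alpha_m\le\alpha$ with probability at least $3/4$.

*Step 2. The averaged statistic.* Fix $\theta\in\Theta$. By Chebyshev's inequality there is $K=K(\beta)$ such that $\bar\sigma^2=1+v+K/\sqrt n$ satisfies
$$\mathbb P_\theta(\|Y\|^2>n\bar\sigma^2)\le\beta/4. \tag{10}$$
Put $\mu=\lambda/\bar\sigma$ and
$$x=(\lambda^2-\mu^2)/2=\mu^2(v+K/\sqrt n)/2.$$
Then $\mu/\lambda\to1$ and $x\to0$. Averaging over $u$ alone, define
$$\Lambda=\mathbb E_u\mathcal L_u(Y/\bar\sigma)=\prod_{i\le k}\zeta_i,\qquad\zeta_i=1-w+we^{-\lambda^2/2}\cosh(\mu Y_i).$$
The $\zeta_i$ are independent and at least $1/2$. Moreover $\mathbb E\zeta_i=1+wd_i$, where $d_i=e^{-x}\cosh(\mu\theta_i)-1$. By (9),
$$\sum_i\operatorname{Var}\zeta_i\le w^2e^{\lambda^2}\sum_{i\le k}\cosh(2\mu\theta_i)\le C,\qquad w^2\sum_id_i^2\le C.$$
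Now
$$\mathbb E\zeta_i\;\mathbb E\zeta_i^{-1}=1+\mathbb E\frac{(\zeta_i-\mathbb E\zeta_i)^2}{\zeta_i\,\mathbb E\zeta_i}\le1+4\operatorname{Var}\zeta_i,$$
and hence
$$\mathbb E\Lambda\;\mathbb E\Lambda^{-1}\le C. \tag{11}$$

Let $\Psi$ be the left side of (5). We use $\mu\ge c_1t$, $e^x\le1+x+x^2$ and $L\le\sqrt n$. When $k=n$, the term $\mu^2v/2$ in $x$ cancels exactly against the quadratic term of the hyperbolic cosine. In all cases,
$$\frac{e^x}k\sum_id_i\ \ge\ \Psi+\frac{\mu^2}{2k}\sum_{i\le k}\theta_i^2-x-x^2\ \ge\ \Psi-Ct^2\Big[\frac1L+t^2v^2+v\mathbb 1_{k<n}\Big].$$
For $C_1$ large, this gives $\sum_id_i\ge k\Psi/4$. As $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\log\mathbb E\Lambda\ge\frac{L\Psi}{32c_1^2t^2}-C\ge C_1\log(e/\alpha)-C.$$
In particular,
$$\alpha\,\mathbb E\Lambda\ge e^{C_1-C}. \tag{12}$$

*Step 3. The power at a fixed $\theta$.* Let $\mathbb Q$ have density $\mathcal L_u(Y/\bar\sigma)/\mathbb E\Lambda$ with respect to the law of the independent pair $(u,Y)$. Under $\mathbb Q$, the $u_i$ are independent. Since $\max_i|wd_i|\to0$, we have, uniformly in $i\le k$,
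$$\mathbb Q(u_i\ne0)=\frac{w(1+d_i)}{1+wd_i}=(1+o(1))\,w\cosh(\mu\theta_i).$$
By (9), $\mathbb E_{\mathbb Q}\|u\|^2\sim kw\to\infty$, and the variance of $\|u\|^2$ is at most its mean. So $\lambda^2\|u\|^2/(2J)\to1$ in $\mathbb Q$-probability. Also by (9), $\mathbb E_{\mathbb Q}|\mu\langle u,\theta\rangle|=o(J)$.

Under $\mathbb Q$ and given $u$, the vector $Y$ has law $\mathcal N(\theta+\mu u,I)$. Thus $\log\mathcal L_u(Y/\bar\sigma)$ is conditionally Gaussian, with mean $\mu\langle u,\theta\rangle+(\mu^2-\lambda^2/2)\|u\|^2$ and variance $\mu^2\|u\|^2$. Consequently the event
$$\mathcal B=\big\{\mu\langle u,\theta\rangle\le J/8,\quad 3J/4\le\log\mathcal L_u(Y/\bar\sigma)\le2J\big\}$$
satisfies $\mathbb Q(\mathcal B)\to1$.

Put $\Lambda_{\mathcal B}=\mathbb E_u[\mathcal L_u(Y/\bar\sigma)\mathbb 1_{\mathcal B}]$, so that $\mathbb E(\Lambda-\Lambda_{\mathcal B})=o(\mathbb E\Lambda)$. Apply Markov's inequality to $\Lambda-\Lambda_{\mathcal B}$ and, using (11), to $\Lambda^{-1}$. This yields
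$$\mathbb P_\theta(\Lambda_{\mathcal B}\ge c\,\mathbb E\Lambda)\ge1-\beta/8. \tag{13}$$

Define $B_m=\{y:\ \mathcal L_{u^{(m)}}(y/\bar\sigma)>8m/\alpha\}$ if $\mu\langle u^{(m)},\theta\rangle\le J/8$, and $B_m=\varnothing$ otherwise. We have $\alpha e^{J/4}\to\infty$. Hence, on $\mathcal B$, at least $\alpha\mathcal L_u(Y/\bar\sigma)/16$ indices $m\in\mathcal M$ satisfy $8m/\alpha<\mathcal L_u(Y/\bar\sigma)$. By the independence of the $u^{(m)}$,
$$\mathbb P\Big(Y\notin\bigcup_mB_m\ \Big|\ Y\Big)\le\exp\Big(-\sum_m\mathbb P(Y\in B_m\mid Y)\Big)\le\exp(-\alpha\Lambda_{\mathcal B}/16).$$
Let $H_\theta=\mathbb P_\theta(Y\notin\bigcup_mB_m)$, viewed as a function of the $u^{(m)}$. By (12) and (13), $\mathbb EH_\theta\le\beta/4$ if $C_1$ is large.

If $Y\in B_m$, then $\langle u^{(m)},Y\rangle>0$. If in addition $\|Y\|^2\le n\bar\sigma^2$, the $m$th test rejects. By (10), the probability of acceptance at $\theta$ is at most $H_\theta+\beta/4$.

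*Step 4. One collection for all $\theta$.* Since $\mu\le\lambda$, Markov's inequality gives $\mathbb P_\theta(Y\in B_m)\le e^{J/8}/m$ for every value of $u^{(m)}$. Changing $u^{(m)}$ therefore changes $H_\theta$ by at most $\Delta_m=e^{J/8}/m$, and $\sum_m\Delta_m^2\le2e^{-J/4}$.

The inequality of McDiarmid (1989) bounds the probability of an upper deviation $z$ by $\exp(-2z^2/\sum_m\Delta_m^2)$. Hence
$$\mathbb P(H_\theta>\beta/2)\le\exp(-\beta^2e^{J/4}/16).$$
The set $\Theta$ contains a $(\beta/4)$-net of at most $(1+8\sqrt n/\beta)^n$ points, and $J\ge n^\kappa/4$. For large $n$, some realization thus has $\sum_m\alpha_m\le\alpha$ and $H_\theta\le\beta/2$ at every point of the net.

The total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ is at most $\|\theta-\theta'\|$. This realization therefore has power at least $1-\beta$ on all of $\Theta$. ∎

## 7. Proof of Proposition 1

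Replace each $\alpha_m$ by $\alpha_m\vee e^{-2L}$. This enlarges $A$ and raises its level to at most $\alpha+e^{-L}$. By (H), we now have
$$\log(1/\alpha_m)\le2\min\{L,N_m\}. \tag{14}$$
For $y\ne0$, let $\phi_m(y)=\arcsin(\|y-\Pi_my\|/\|y\|)$. This is the geodesic distance from $y/\|y\|$ to the unit sphere of $S_m$. The variable $\phi_m(Z)$ has a density $g_m$ on $]0,\pi/2[$ proportional to $\sin^{N_m-1}\cos^{D_m-1}$. Let $G_m$ be its distribution function. Then
$$A=\bigcup_m\{y\ne0:\ \phi_m(y)<r_m\},\qquad G_m(r_m)=\alpha_m.$$

*Step 1. For every $x>0$,*
$$\mathbb P\Big(\min_m\,(\phi_m(Z)-r_m)<x\Big)\le\mathbb P(Z\in A)\,\max_m\frac{G_m(r_m+x)}{G_m(r_m)}.$$

Order $\mathcal M$, and let $\hat m$ be the first index at which the minimum is attained. Fix $m$ and write $Z/\|Z\|=U\cos\phi+V\sin\phi$, with $\phi=\phi_m(Z)$ and unit vectors $U\in S_m$, $V\in S_m^\perp$. The pair $(U,V)$ is independent of $\phi$.

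With $(U,V)$ fixed, decreasing $\phi$ by $z$ decreases $\phi_m$ by exactly $z$, and every other $\phi_{m'}$ by at most $z$. So the values of $\phi$ for which $\hat m=m$ form an interval, possibly empty, from $0$ to some $d=d(U,V)$.

The conditional probabilities of $\{\hat m=m,\ \phi<r_m+x\}$ and $\{\hat m=m,\ \phi<r_m\}$ are therefore $G_m(d\wedge(r_m+x))$ and $G_m(d\wedge r_m)$. The first is at most $G_m(r_m+x)/G_m(r_m)$ times the second. Integrating and summing over $m$ proves the claim.

*Step 2. For all $m$ and $x>0$, $\ G_m(r_m+x)\le G_m(r_m)\exp(C\sqrt{nL}\,x)$.*

Drop the index $m$ and put $\omega=\log g$. Then
$$\omega''=-\frac{N-1}{\sin^2}-\frac{D-1}{\cos^2}\le-(n-2).$$
By concavity, $G(\phi)/g(\phi)=\int_0^\phi e^{\omega(\phi-z)-\omega(\phi)}dz$ is nondecreasing. It thus suffices to prove that $g(r)/G(r)\le C\sqrt{nL}$.

Define $\phi_*\in[0,\pi/2]$ by $\sin^2\phi_*=(N-1)/(n-2)$, which is at most $2N/n$. A direct computation gives
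$$\omega'(\phi)=(n-2)\sin(\phi_*-\phi)\Big(\frac{\sin\phi_*}{\sin\phi}+\frac{\cos\phi_*}{\cos\phi}\Big). \tag{15}$$
We need two lower bounds on $r$.

First, suppose that $z=\phi_*-r>0$. Since $\omega'\ge0$ on $]0,\phi_*[$, we have $\omega(\phi)\le\omega(\phi+z)-(n-2)z^2/2$ for $0<\phi<r$. Integrating gives $G(r)\le e^{-(n-2)z^2/2}$. By (14), $\phi_*-r\le C\sqrt{L/n}$.

Second, Lemma 2.2 of Dasgupta and Gupta (2003) gives $\mathbb P(\sin^2\phi(Z)\le zN/n)\le(ze^{1-z})^{N/2}$ for $0<z<1$. Since $G(r)\ge e^{-2N}$, it follows that $\sin r\ge e^{-5/2}\sqrt{N/n}$.

Let $h=e^{-5/2}/(2\sqrt{nL})$. For $\phi\in[r-h,r]$, these two bounds give $\sin\phi\ge c\sqrt{N/n}$ and $\phi_*-\phi\le C\sqrt{L/n}$. By (15), $\omega'\le C\sqrt{nL}$ on this interval; the bound is trivial where $\phi\ge\phi_*$. Hence $g\ge cg(r)$ on $[r-h,r]$, and $G(r)\ge chg(r)$, as required.

*Step 3. With probability at least $1-Ce^{-L}$, either $X=0$ or*
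$$\max_m|\phi_m(X)-\phi_m(Z)|\le C\delta\sqrt{L/n}.$$

We use the Hanson–Wright inequality [Rudelson and Vershynin (2013), Theorem 1.1] in the following form. Let $U$ have independent centered coordinates whose sub-Gaussian norms are bounded by a universal constant, and let $P$ be an orthogonal projector of rank $D$. Then, with probability at least $1-2e^{-2L}$,
$$\big|\|PU\|^2-\mathbb E\|PU\|^2\big|\le C(\sqrt{DL}+L).$$
Put $W=(X-Z)/\delta$. Apply the inequality to $U=Z$, $W$ and $W\pm(X+Z)$, and to all the projectors $\Pi_m$ and $I-\Pi_m$. With probability at least $1-Ce^{-L}$, all these bounds hold and $\|Z\|\ge\sqrt n/2$.

Work on this event. Fix one of the projectors $P$, of rank $D$, and a large universal constant $K$. If $D\le KL$, then
$$\big|\|PX\|-\|PZ\|\big|\le\delta\|PW\|\le C\delta\sqrt L .$$
If $D>KL$, then $\|PZ\|\ge\sqrt D/2$. Moreover
$$\|PX\|^2-\|PZ\|^2=\frac\delta4\Big(\|P(W+X+Z)\|^2-\|P(W-X-Z)\|^2\Big)$$
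has expectation zero, because $X$ and $Z$ both have identity covariance. Its modulus is therefore at most $C\delta\sqrt{DL}$, and again $|\|PX\|-\|PZ\||\le C\delta\sqrt L$.

The planar vectors $(\|\Pi_mX\|,\|X-\Pi_mX\|)$ and $(\|\Pi_mZ\|,\|Z-\Pi_mZ\|)$ are thus within $C\delta\sqrt L$ of each other. The second has length at least $\sqrt n/2$. Their polar angles are $\phi_m(X)$ and $\phi_m(Z)$, which proves the claim.

The proposition follows from Steps 1–3 with $x=C\delta\sqrt{L/n}$. ∎

## 8. Proof of Corollaries 1 and 2

Constants may now depend on the fixed parameters, and $n$ is large.

### 8.1. Preliminaries for Corollary 1

In terms of $\theta$, the body is $\sum_ii^{ps}|\theta_i|^p\le(R/\tau)^pn^{p/2}$. We have $\|f\|^2=\tau^2v$, where $v=\|\theta\|^2/n$.

For the lower bounds we use priors indexed by a small fixed $\xi$, with three properties:

- the average power is at most $\alpha+C\xi^2+o(1)$;
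- $\mathbb E\sum_ii^{ps}|\theta_i|^p\le C\xi^pn^{p/2}$;
- $\|\theta\|^2\ge\mathbb E\|\theta\|^2/2$ with probability tending to one.

By Markov's inequality, such a prior gives the body mass at least $1-C\xi^p$. Since $\alpha<1-\beta$, a small enough $\xi$ yields
$$\rho^2(A)\ge\tau^2\,\mathbb E\|\theta\|^2/(2n). \tag{16}$$
For the priors of Theorem 1, the third property holds as soon as $k\eta\to\infty$. We always take $L=\min\{\log M,\sqrt k\}$, so that one of the two cases of that theorem applies. For $M=e^{\sqrt n}$ case (ii) applies, and the bounds hold for all tests. The assertion on $\rho_{n,*}$ will follow from this.

For the upper bounds we use the following consequence of Theorem 1 of BHL. A Fisher test of dimension $D\le n/2$, projector $\Pi$ and level $a\ge n^{-2}$ has power at least $1-\beta$ if
$$\|\Pi\theta\|^2\ge C\Big[\frac{D+l}n\|\theta-\Pi\theta\|^2+\sqrt{Dl}+l\Big],\qquad l=\log\frac2{a\beta}. \tag{17}$$
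Our collections contain the $n$ coordinate axes, each at level $\alpha/(3n)$, and the span of the first $k_0\le n/2$ axes, at level $\alpha/3$. The remaining $\alpha/3$ is reserved for lines from Theorem 2. All these spaces satisfy (H).

Call a vector $\theta$ of the body *undetected* if the whole procedure has power less than $1-\beta$ there. For such a vector, (17) gives
$$\max_i\theta_i^2\le C(1+v)\log n,\qquad\|\theta\|^2\le C\Big(\sqrt{k_0}+\sum_{i>k_0}\theta_i^2\Big), \tag{18}$$
with $C$ depending only on $\alpha,\beta$. For $a>0$, the definition of the body and (2) give
$$\sum_{i>k}\theta_i^2\mathbb 1_{|\theta_i|\le a}\le Ca^{2-p}n^{p/2}k^{-ps},\qquad\theta_i^2\mathbb 1_{|\theta_i|>a}\le a^2\frac{\psi(c_1t\theta_i)}{\psi(c_1ta)}. \tag{19}$$
Since $v\le R^2/\tau^2$, (18) and (19) imply
$$\|\theta\|^2\le C\Big(\sqrt{k_0}+(\log n)^{1-p/2}n^{p/2}k_0^{-ps}\Big). \tag{20}$$
For the values of $k_0$ used below, (20) gives $v\le1$. Returning to (18), we see that the second condition in (4) holds for all sufficiently small $\kappa$, independently of $R$ and $\tau$.

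### 8.2. Proof of Corollary 1(i)

Define $b_*>0$ by
$$\psi(b_*t)=b_*^p\,t^2n^\gamma/L. \tag{21}$$
The function $z\mapsto\psi(z)/z^p$ increases from $0$ to $\infty$, and its inverse at $x$ is of order $\log(1+x^{1/(4-p)})$. Hence $b_*$ has the order of the expression in square brackets in (i). We must show that
$$\rho_n^2(M)\asymp n^{-2\gamma/p}+n^{-\gamma}b_*^{2-p}.$$
Put $b_0=n^{(\gamma-1/2)/(4-p)}\le1$, so that $n^\gamma/L=b_0^{4-p}e^{(t^2-1)/2}$. The inequalities $b_0\log(1+y)\le\log(1+b_0y)\le\log(1+y)$ give
$$c\,t\,b_0\le b_*\le Ct. \tag{22}$$
In particular, $n^{-\gamma}b_*^{2-p}\ge cn^{-\gamma}b_0^{4-p}=c/\sqrt n$.

*Lower bound.* First let the $\theta_i$ be independent $\mathcal N(0,\xi^2n^{-2\gamma/p})$. The marginal law of $Y$ then belongs to the null hypothesis. As $1+ps-\gamma=p/2$, (16) applies and gives the term $n^{-2\gamma/p}$.

Next put $\eta=n^{-\gamma}b_*^{-p}$. If $\eta>1$, the second term is smaller than the first and there is nothing more to prove. Otherwise apply Theorem 1 with $k=n$ and $b=b_*\wedge t$, which is of order $b_*$ by (22). Condition (3) follows from (21). Also $n^{1+ps}\eta b^p\le n^{p/2}$ and $n\eta\to\infty$. So (16) gives $\rho^2(A)\ge c\eta b^2\ge cn^{-\gamma}b_*^{2-p}$.

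*Upper bound.* Take $k_0=\lfloor n/2\rfloor$. By (20), an undetected vector satisfies $v\le Cn^{-\gamma}(\log n)^{1-p/2}$. If $L\le n^{\gamma/2}$, then $b_*^2\asymp\log n$ and we are done.

Otherwise add the lines of Theorem 2 with $k=n$, level $\alpha/3$ and a small $\kappa\le\gamma/2$. The collection has at most $n+1+\sqrt M\le M$ spaces. An undetected vector satisfies (4), and so it violates (5):
$$\frac1n\sum_i\psi(c_1t\theta_i)\le C\Big(\frac{t^2}L+t^4v^2\Big).$$
Combine this with (18), (19) and $\psi(z)\ge z^4/24$. For some constant $C_2$ and every $a>0$,
$$v\le C_2\Big[\frac1{\sqrt n}+n^{-\gamma}a^{2-p}+\frac{a^2t^2}{L\,\psi(c_1ta)}+\frac{v^2}{a^2}\Big].$$
Choose $a=\max\{b_*/c_1,\sqrt{2C_2v}\}$. The last term contributes at most $v/2$. The third is decreasing in $a$, so by (21) it is at most $Cn^{-\gamma}b_*^{2-p}$. Thus
$$v\le Cn^{-\gamma}\big(b_*^{2-p}+v^{1-p/2}\big),$$
which implies $v\le C(n^{-\gamma}b_*^{2-p}+n^{-2\gamma/p})$. This proves (i).

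*The last two rows of the table.* At $L=\sqrt n$ we have $b_*\asymp b_0$, and the second term of the rate dominates exactly when $\gamma\ge p/8$. In that case, by (22), the minimax order is reached if and only if $t$ is bounded, that is, $L\ge c\sqrt n$.

If $\gamma<p/8$, it is reached if and only if $b_*\le Cn^{-\gamma/p}$. We always have $b_*^{4-p}\le24n^\gamma/(Lt^2)$, and the two sides have the same order when $b_*t\le1$. The condition is therefore $Lt^2\ge cn^{4\gamma/p}$. As $4\gamma/p<1/2$, this is equivalent to $L\ge cn^{4\gamma/p}/\log n$. ∎

### 8.3. Proof of Corollary 1(ii)

Put
$$\ell=\log\Big(e+\frac{K_n}{\log M}\Big),\qquad k_0=\big\lceil K_n^2\,\ell^{(2-p)/(1+2ps)}\big\rceil .$$
As $\gamma>1/2$, we have $n^c\le k_0\le n^{1-c}$. By construction,
$$\ell^{1-p/2}n^{p/2}k_0^{-ps}\asymp\sqrt{k_0}. \tag{23}$$
We must show that $\rho_n^2(M)\asymp\sqrt{k_0}/n$.

For $j\ge0$, let $k_j=\min\{2^jk_0,n\}$, $L_j=\min\{\log M,\sqrt{k_j}\}$ and $t_j=t(k_j,L_j)$. Since $K_n\le\sqrt{k_0}\le2K_n\ell$, we have $t_0^2\asymp\ell$. Also $t_j^2\le t_0^2+j$.

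*Lower bound.* Apply Theorem 1 with $k=k_0$, $b=t_0/2$ and $\eta=1/(t_0^2\sqrt{k_0})$. Then $\eta b^2\le1/\sqrt{k_0}$ and, by (2),
$$\eta\psi(bt_0)\le\frac{e^{t_0^2/2}}{2t_0^2\sqrt{k_0}}=\frac{\sqrt e}{2t_0^2L_0}\le\frac{t_0^2}{L_0}.$$
By (23), $k_0^{1+ps}\eta b^p\le Cn^{p/2}$. Finally $k_0\eta\to\infty$ and $\mathbb E\|\theta\|^2=\xi^2\sqrt{k_0}/4$, so (16) gives the bound.

*Upper bound.* If $\log M\le\sqrt{K_n}$, then $\ell\asymp\log n$, and (20) and (23) suffice.

Otherwise, for each $j\ge1$ with $k_{j-1}<n$, add the lines of Theorem 2 for $(k_j,L_j)$ at level $2^{-j}\alpha/3$, with a small fixed $\kappa$. The collection has at most $n+1+\sqrt M\log_2(2n)\le M$ spaces.

By (20) and (23), an undetected vector has $\|\theta\|^2\le C\sqrt{k_0}\log n$. Hence it satisfies (4) for every $k_j$, and $v\le n^{-1/2}\le1/L_j$. It therefore violates (5), which gives
$$\sum_{i\le k_j}\psi(c_1t_j\theta_i)\le\frac{Cjt_j^2k_j}{L_j}\le Cjt_j^2\sqrt{k_j}\,e^{t_j^2/2}.$$
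Apply (19) on the block $k_{j-1}<i\le k_j$ with $a=2jt_j/c_1$. We have $a^2\le Cj^3\ell$ and $\psi(c_1t_ja)\ge ce^{2jt_j^2}\ge ce^{j+t_j^2}$. Using (23),
$$\sum_{k_{j-1}<i\le k_j}\theta_i^2\le Cj^3\Big[2^{-jps}+\big(\sqrt2/e\big)^j\Big]\sqrt{k_0}.$$
Summing over $j$ and using (18), we get $\|\theta\|^2\le C\sqrt{k_0}$. ∎

### 8.4. Proof of Corollary 2

Define $b_*$ by $\psi(b_*t)=nt^2/(qL)$. The claimed rate is of order $qb_*^2$. As in (22), $ct(\sqrt n/q)^{1/4}\le b_*\le Ct$, which also justifies the last assertion of Section 4.2.

For the lower bound, apply Theorem 1 with $k=n$, $\eta=q/(2n)$ and $b=b_*\wedge t$. With probability tending to one, the number of nonzero coordinates lies between $q/4$ and $q$. For a small fixed $\xi$, this gives $\rho_n^2(M)\ge cqb_*^2$.

For the upper bound, use the coordinate axes, each at level $\alpha/(2n)$. By (17), an undetected vector satisfies $nv\le q\max_i\theta_i^2\le Cq(1+v)\log n$. Hence $\|\theta\|^2\le Cq\log n$ and $\max_i\theta_i^2\le C\log n$. If $L\le n^{(1-\nu)/2}$, then $b_*^2\asymp\log n$ and we are done.

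Otherwise add the lines of Theorem 2 with $k=n$, level $\alpha/2$ and a small fixed $\kappa$. An undetected vector satisfies (4) and violates (5). By the second inequality in (19), for some constant $C_3$ and every $a>0$,
$$v\le\frac{qa^2}n+C_3\Big[\frac{a^2t^2}{L\,\psi(c_1ta)}+\frac{v^2}{a^2}\Big].$$
Taking $a=\max\{b_*/c_1,\sqrt{2C_3v}\}$ gives $v\le C(q/n)(b_*^2+v)$. Since $q/n\to0$, we conclude that $\|\theta\|^2\le Cqb_*^2$. ∎
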